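# A Short Convergence Proof for Newton-Like Methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Bus's convergence theorem for Newton-like methods in exact arithmetic is proved, with its original hypotheses and constants, from one inequality for the correction. The same inequality covers rounding errors. Bus's finite precision theorem is shown to be false as printed. Under its hypotheses we prove instead that some iterate or limit point has relative error at most $\varepsilon/(1-\sigma)$, where $\varepsilon$ is the precision and $\sigma<1$ the solvability number.

## 1. Introduction

Let $z$ be a solution of a system of $n$ equations in $n$ unknowns,

$$F(x)=0, \tag{1.1}$$

and let $J$ be the jacobian matrix of $F$. A Newton-like method generates the points

$$x_{k+1}=x_k-M_k^{-1}F(x_k), \tag{1.2}$$

with $M_k$ close to $J(x_k)$. Bus [2] attaches a *solvability number* $\sigma$ to the problem and the method, and draws two conclusions from $\sigma<1$.

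1. In exact arithmetic $x_k\to z$, and the convergence is quadratic if the discretization parameter of $M_k$ is $O(\|x_k-z\|)$ ([2], Theorem 2.5).
2. In precision $\varepsilon$ the iterates converge to a point $x^*$ with $\|x^*-z\|\le\varepsilon\|x^*\|$ ([2], Theorem 3.5).

We prove the first statement in full in Section 2. The second cannot be proved: Section 4 gives an example in IEEE arithmetic in which both the convergence and the accuracy fail. Section 3 proves a corrected version under the same hypotheses. Its error bound is attained in the example up to a factor 4.

The argument in [2] expands $M_k^{-1}$ in a Neumann series, bounds the condition number of $M_k$, and applies a forward error bound for gaussian elimination. It joins these estimates through an auxiliary, exactly computed iterate. We need none of these four steps. We subtract the equation for Newton's correction from the equation for the computed correction, and use the triangle inequality.

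Several ingredients are known.

- The comparison with Newton's step is due to Bus. Ypma [11] and Kjelgaard Mikkelsen et al. [7] take the relative error of the correction as their starting point. Here that error has to be bounded from Bus's data.
- Tisseur [8] and Brisebarre et al. [1] merge the errors of the jacobian and of the solver into one matrix, as we do. Their analyses, which have different hypotheses and constants, are the closest to ours.
- The absorption of a term in Lemma 2.1 is a standard device for perturbed linear systems (Higham [5], Chapter 7). It replaces the customary preliminary bound on the inverse of the perturbed matrix (see e.g. Kelley [6], Section 2.1).
- It is well known that in finite precision one should expect improvement down to a limiting accuracy, rather than convergence (Dennis and Walker [4]; also [1, 7, 8]).

Rounding errors are also treated by Bus [3] and Ypma [10], with which we have not made a detailed comparison. Our contribution is the short route to Bus's constants, together with the examples.

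## 2. Analysis in Exact Arithmetic

Throughout, $F$ is twice differentiable on a convex set $D\subset\mathbb R^n$ containing $z$ and $x_0$, and $H$ is the derivative of $J$. We use any vector norm and the operator norms subordinate to it, and write $e_k=\|x_k-z\|$.

**Lemma 2.1.** *Let $A$ and $J$ be $n\times n$ matrices, with $J$ nonsingular and $\theta=2\|J^{-1}\|\,\|A-J\|\le1$. Then $A$ is nonsingular, and $As=Jp+f$ implies*

$$\|s-p\|\le\theta\|p\|+2\|J^{-1}f\|.$$

*Proof.* Since $s-p=J^{-1}(J-A)s+J^{-1}f$, we have

$$2\|s-p\|\le\theta\|s\|+2\|J^{-1}f\|\le\|s-p\|+\theta\|p\|+2\|J^{-1}f\|.$$

This is the inequality. For $p=f=0$ it shows that $As=0$ forces $s=0$. □

Where $J(x)$ is nonsingular, let $p(x)=-J(x)^{-1}F(x)$ be Newton's correction. Taylor's formula for $F(z)=0$ about $x$ gives

$$\|x+p(x)-z\|\le S(x)\|x-z\|^2,\qquad S(x)=\tfrac12\|J(x)^{-1}\|\sup_{y\in[z,x]}\|H(y)\|. \tag{2.1}$$

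A step from $x$ that differs from $p(x)$ by at most $L\|p(x)\|$ ends within distance

$$R(x,L)=\|x+p(x)-z\|+L\|p(x)\| \tag{2.2}$$

of $z$. The numbers $\|p(x)\|$ and $\|x-z\|$ differ by at most $\|x+p(x)-z\|$. Hence, for $L\ge0$,

$$R(x,L)\le L\|x-z\|+(1+L)S(x)\|x-z\|^2, \tag{2.3}$$

$$R(x,L)<\|x-z\|\ \Rightarrow\ L<1. \tag{2.4}$$

We assume that

$$\|M_k-J(x_k)\|\le c_k, \tag{2.5}$$

and put $C_k(x)=2c_k\|J(x)^{-1}\|$. For a proper Newton-like method in the sense of [2], $c_k=\bar c\|h_k\|$, where $\bar c$ is the consistency factor and $h_k$ the discretization parameter.

**Definition 2.2** (Bus [2], Definition 2.4). The problem is *solvable* by (1.2) if:

a) $J(x_0)$ is nonsingular and $r_0=R(x_0,C_0(x_0))<e_0$.

b) The ball $U_0=\{y:\|y-z\|\le r_0\}$ lies in $D$, and $J$ is nonsingular on it.

c) With $K=\sup_{x\in U_0,\,k\ge1}C_k(x)$ and $S=\sup_{x\in U_0}S(x)$,

$$\sigma=K+(1+K)Sr_0<1.$$

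Bus also requires $C_0(x_0)<1$ and $K<1$. These follow from a) with (2.4), and from c), respectively.

**Theorem 2.3** (Bus [2], Theorem 2.5). *If (2.5) holds and the problem is solvable, then the sequence (1.2) is well defined and converges to $z$. If moreover $c_k=O(e_k)$, in particular if $c_k=\bar c\|h_k\|$ and $\|h_k\|=O(e_k)$, then $e_{k+1}=O(e_k^2)$.*

*Proof.* Suppose that $k=0$ or $x_k\in U_0$, so that $C_k(x_k)<1$. Lemma 2.1, with $A=M_k$, $J=J(x_k)$, $p=p(x_k)$ and $f=0$, shows that $x_{k+1}$ is defined and

$$e_{k+1}\le R(x_k,C_k(x_k)).$$

For $k=0$ this says that $x_1\in U_0$. For $k\ge1$, (2.3) gives

$$e_{k+1}\le C_k(x_k)e_k+(1+K)Se_k^2\le\sigma e_k. \tag{2.6}$$

By induction the iterates stay in $U_0$ and tend to $z$. The continuous function $J^{-1}$ is bounded on $U_0$, so $C_k(x_k)=O(c_k)$, and (2.6) gives the last assertion. □

## 3. The Influence of Rounding Errors

In precision $\varepsilon$, let $M_k$ denote the stored matrix. It satisfies (2.5), where $c_k$ is now the value $c(\varepsilon,h_k)$ of Bus's consistency function. The computed correction $s_k$ and the new iterate are assumed to satisfy

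$$(M_k+E_k)s_k=-F(x_k)+f_k,\qquad\|E_k\|\le\varepsilon g\|M_k\|,\qquad\|f_k\|\le\delta\|F(x_k)\|, \tag{3.1}$$

$$\|x_{k+1}-x_k-s_k\|\le\varepsilon(\|x_k\|+\|s_k\|). \tag{3.2}$$

The bound on $f_k$ and the bound (3.2) are the assumptions used in (3.13) and (3.14) of [2]. The bound on $E_k$ is the backward error bound for gaussian elimination, with $g=g(n)$ depending on the norm and the pivoting (Wilkinson [9]). The solver is taken to return such an $s_k$ whenever all admissible matrices $M_k+E_k$ are nonsingular. Bus describes the solver by a forward error bound instead; Remark 3.3 covers that formulation too.

With $\kappa(x)=\|J(x)\|\,\|J(x)^{-1}\|\ge1$, the constants of [2] are

$$\alpha(x)=3\kappa(x)\left[\frac{\varepsilon g}{1-3\kappa(x)\varepsilon g}+\delta\right],\qquad\beta(x)=\varepsilon+(1+\varepsilon)\alpha(x),$$

and, omitting the argument $x$,

$$L_k=\beta+(1+\beta)C_k=\varepsilon+(1+\varepsilon)(C_k+\alpha+C_k\alpha). \tag{3.3}$$

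**Definition 3.1** (Bus [2], Definition 3.4). The problem is *solvable in precision $\varepsilon$* if:

a) $J(x_0)$ is nonsingular, $3\kappa(x_0)\varepsilon g<1$, and $r_0=\varepsilon\|x_0\|+R(x_0,L_0(x_0))<e_0$.

b) The ball $U_0=\{y:\|y-z\|\le r_0\}$ lies in $D$, and on it $J$ is nonsingular and $3\kappa\varepsilon g<1$.

c) With $K$ and $S$ defined as before on this ball, and $B=\sup_{x\in U_0}\beta(x)$,

$$\sigma=B+(1+B)K+(1+B)(1+K)Sr_0<1.$$

Again, Bus's further conditions $C_0(x_0)<1$ and $K<1$ are consequences of these.

**Theorem 3.2** (corrected form of [2], Theorem 3.5). *Assume (2.5), (3.1) and (3.2), and let the problem be solvable in precision $\varepsilon$.*

(i) *The point $x_1$ is defined and lies in $U_0$. If $k\ge1$ and $x_k\in U_0$, then $x_{k+1}$ is defined and*

$$e_{k+1}\le\sigma e_k+\varepsilon\|x_k\|. \tag{3.4}$$

(ii) *Some iterate or limit point $x^*\in U_0$ satisfies*

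$$\|x^*-z\|\le\frac{\varepsilon\|x^*\|}{1-\sigma}. \tag{3.5}$$

*Until such an iterate is reached, the points $x_1,x_2,\dots$ stay in $U_0$ and their errors decrease strictly.*

(iii) *If in addition*

$$\varepsilon(\|z\|+r_0)\le(1-\sigma)r_0, \tag{3.6}$$

*then $x_k\in U_0$ for all $k\ge1$, and $\limsup e_k\le\varepsilon\limsup\|x_k\|/(1-\sigma)$.*

*Proof.* Suppose that $k=0$ or $x_k\in U_0$. Write $J,p,\kappa,\alpha,C,L$ for the values of $J,p,\kappa,\alpha,C_k,L_k$ at $x_k$. We have $C+\alpha\le L<1$, by a) and (2.4) if $k=0$, and by c) otherwise. Therefore

$$\|J^{-1}\|\,\|M_k\|\le\kappa+\tfrac12C\le\tfrac32\kappa. \tag{3.7}$$

So Lemma 2.1 applies to every admissible $A=M_k+E_k$, with $\theta\le C+3\kappa\varepsilon g<1$. Since $F(x_k)=-Jp$, we also have $\|J^{-1}f_k\|\le\kappa\delta\|p\|$. Thus the step is defined, and

$$\|s_k-p\|\le(C+3\kappa\varepsilon g+2\kappa\delta)\|p\|\le(C+\alpha)\|p\|. \tag{3.8}$$

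By (3.2) and (3.3),

$$e_{k+1}\le\varepsilon\|x_k\|+\|x_k+p-z\|+\varepsilon\|p\|+(1+\varepsilon)\|s_k-p\|\le\varepsilon\|x_k\|+R(x_k,L). \tag{3.9}$$

For $k=0$ the right-hand side is $r_0$. For $k\ge1$, (2.3) and c) give $R(x_k,L)\le\sigma e_k$. This proves (i).

For (ii), write (3.4) as

$$(1-\sigma)e_k-\varepsilon\|x_k\|\le e_k-e_{k+1}.$$

As long as $x_k$ violates (3.5), the left-hand side is positive, so $e_{k+1}<e_k$ and $x_{k+1}\in U_0$. If this goes on forever, the right-hand side tends to zero. The sequence then has a limit point in the compact set $U_0$, and every limit point satisfies (3.5).

Under (3.6), the right-hand side of (3.4) is at most $r_0$ whenever $x_k\in U_0$. Hence (3.4) holds for all $k\ge1$, and taking upper limits proves (iii). □

Inserting (2.3) in (3.9) also recovers, for these steps, the estimate (3.17) of [2] with the same constants.

**Remark 3.3.** Put $\bar s=-M_k^{-1}F(x_k)$ and $\kappa_M=\|M_k\|\,\|M_k^{-1}\|$. The forward error bound (3.10) of [2] gives

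$$\|s_k-\bar s\|\le\kappa_M\left[\frac{\varepsilon g}{1-\kappa_M\varepsilon g}+\delta\right]\|\bar s\|\qquad\text{if }\kappa_M\varepsilon g<1.$$

The theorem also holds if this is assumed in place of (3.1). Apply Lemma 2.1 with $A=M_k$. The case $p=0$ gives $\|M_k^{-1}\|\le2\|J^{-1}\|$, so $\kappa_M\le3\kappa$ by (3.7), and $\|s_k-\bar s\|\le\alpha\|\bar s\|$. The case $f=0$ gives $\|\bar s-p\|\le C\|p\|$. Hence $\|s_k-p\|\le(C+\alpha+C\alpha)\|p\|$, which by (3.3) is enough for (3.9).

## 4. Two Examples

For the test problem in [2], Section 4, Bus reports $\sigma<0.031$, so the factor $1/(1-\sigma)$ is below $1.04$. In general this factor cannot be omitted, and the iterates need not converge.

**Example 4.1.** We use IEEE double precision with rounding to nearest and ties to even, so $\varepsilon=2^{-53}$. Let $N$ be a power of two with $4\le N\le2^{20}$, and take

$$D=(1,2),\qquad z=\tfrac32,\qquad F(x)=(2-1/N)(x-z),\qquad x_0=z+4N\varepsilon.$$

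The approximation $M(x,h)=J(x)-h$, $|h|\le1$, is numerically consistent in the sense of [2], with $c(\varepsilon,h)=3\varepsilon+|h|$. Choose $h_k=1-1/N$, so that $M_k=1$. We may take $g=1$ and $\delta=3\varepsilon$.

We first check the hypotheses. Here $\kappa=1$, $S=0$, $B<15\varepsilon$ and

$$C_k=K=1-\frac1{2N-1}+\frac{6\varepsilon}{2-1/N}.$$

Thus $L_0=\sigma=K+B(1+K)$. Since $34\varepsilon<1/(4N^2)$, it follows that

$$1-\frac1{2N-1}<\sigma<1-\frac1{2N}. \tag{4.1}$$

Consequently $r_0=\varepsilon x_0+4N\varepsilon\sigma<4N\varepsilon=e_0$, and the problem is solvable in precision $\varepsilon$. Even (3.6) holds, because

$$(1-\sigma)r_0>2\sigma\varepsilon>\tfrac{12}7\varepsilon>\varepsilon(z+r_0).$$

We now follow the iteration. The machine numbers in $D$ have the form $z+2\varepsilon m$ with $m$ an integer, and the significand is even exactly when $m$ is even. Write $x_k=z+2\varepsilon m_k$, so that $m_0=2N$. For $|m_k|\le2N$, both $F(x_k)$ and $s_k=-F(x_k)$ are computed exactly, since $(2N-1)|m_k|<2^{53}$. Only the final addition is rounded. Hence $m_{k+1}$ is the integer nearest to $-(1-1/N)m_k$, with ties going to the even integer.

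- If $|m_k|>N/2$, then $N/2<(1-1/N)|m_k|<|m_k|-\frac12$, so $N/2\le|m_{k+1}|<|m_k|$.
- If $|m_k|=N/2$, there is a tie, and $m_{k+1}=-m_k$ because $N/2$ is even.

The iterates therefore end by alternating between $z+N\varepsilon$ and $z-N\varepsilon$. They do not converge, and every iterate or limit point $x$ satisfies

$$|x-z|\ge N\varepsilon>\tfrac N2\,\varepsilon|x|.$$

Both conclusions of [2], Theorem 3.5, thus fail. By (4.1), the right-hand side of (3.5) is less than $4N\varepsilon$, so that bound is attained up to a factor 4.

**Example 4.2.** Under the error bounds of Section 3, condition (3.6) cannot simply be dropped from part (iii). Take $N=4$ in Example 4.1, but choose $h_0=\varepsilon$. Then $\sigma$ is unchanged, $L_0<21\varepsilon$ and $1.5\varepsilon<r_0<1.6\varepsilon$, so the problem is still solvable.

Let all operations be exact except the final addition, which may now make any error allowed by (3.2). Since $|x_0+s_0-z|<10\varepsilon^2$, the value $x_1=z+\varepsilon$ is allowed. Then $x_1+s_1=z-\frac34\varepsilon$, and the value $x_2=z-\frac74\varepsilon$ is allowed. This point lies outside $U_0$.

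Alter $F$ smoothly in a small neighbourhood of $x_2$, disjoint from $U_0\cup\{x_0\}$, so that $0<J\le2$ on $D$ and $J(x_2)=\frac34$. This affects neither the hypotheses nor the first two steps. But now $M_2=0$ and $F(x_2)\ne0$, so $x_3$ does not exist. Thus Bus's hypotheses guarantee that the accuracy (3.5) is reached, but not that the iteration can be continued afterwards.
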